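# Matrix Completion with Heterogeneous Cost: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix can be recovered adaptively from a few full rows and columns. Ramazanli proved that the algorithm **ERCS** recovers an $m\times n$ matrix of rank $r$ from exactly $mr+(n-r)(\overline\psi+1)$ entries, where $\overline\psi$ is the sparsity number of the column space. We give a proof in a few lines, with no auxiliary lemma. Its point is that the residual tested by the algorithm is a restriction of the algorithm's own reconstruction error. We then derive the guarantees for both cost models: optimality among two-stage methods when costs depend only on the column, and a tight factor of two for arbitrary costs.

## 1 Introduction

Matrix completion asks for the missing entries of a low-rank matrix. When the observed positions are random and the matrix is incoherent, nuclear norm minimization solves the problem [1, 2].

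Adaptive methods choose what to observe as they proceed. Krishnamurthy and Singh [3, 4] sample a few entries of each column, and observe the rest only if the sample reveals a new direction. Balcan and Zhang [5] sharpened the analysis. Ramazanli and Póczos [6] introduced the sparsity number and used it to choose a sample size for which the method never fails. The resulting algorithm is **ERCS**. Its guarantee is the main theorem of Ramazanli's paper [7], and is Theorem 1 below.

The proof in [7] is an induction on the recovered columns, with a separate base case. It uses two lemmas from [6] to transfer linear dependence between vectors and their restrictions, appeals to back projection for the missing entries, and then returns to both lemmas to count observations. Another route is the exact CUR decomposition, characterized by Hamm and Huang [8]. That route needs the decomposition theorem itself, and a check of its rank hypothesis for the submatrices that the algorithm uses.

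Both routes treat the correctness of the test and the correctness of the reconstruction as separate questions. Here one error vector answers both. We need no dependence lemmas, no hypothesis about earlier reconstructions, and no information about the rank of a sampled submatrix. The algorithm and the theorem belong to the works above. So does the idea that a nonzero vector of the column space cannot vanish on the sample, which also underlies [6, Lemma 1]. Our contribution is the shorter argument.

Two models of unequal observation cost are studied in [7]; see also [6]. In the first, the price of an entry depends only on its column. In the second, every entry has its own price. Sections 2.1 and 2.2 give self-contained proofs for these models.

### 1.1 Preliminaries

Throughout, $\mathbf M$ is a nonzero real $m\times n$ matrix with rank $r$ and column space $\mathbb U$, and $[m]=\{1,\dots,m\}$. For $\Omega\subseteq[m]$, a subscript $\Omega$ restricts a vector, matrix or subspace to the rows in $\Omega$.

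We write $\operatorname{span}A$ for the column space of a matrix $A$, and $A^+$ for its pseudoinverse. Thus $\mathcal P_A=AA^+$ is the orthogonal projection onto $\operatorname{span}A$. The symbol $Q_\Omega^+$ means $(Q_\Omega)^+$. If $Q$ has no columns, then $\operatorname{span}Q$, $\mathcal P_{Q_\Omega}$ and $QQ_\Omega^+$ are zero.

The *sparsity number* is

$$
\overline\psi(\mathbb U)=m-\min\{\|u\|_0 : u\in\mathbb U,\ u\ne0\},
$$

that is, the largest number of zero coordinates in a nonzero vector of $\mathbb U$.

## 2 Main Results

We first recall the algorithm, writing $Q$ for its current basis.

> **ERCS:** Exact recovery with column sparsity [6, 7]
>
> **Input:** $d=\overline\psi(\mathbb U)+1$.
>
> **Initialize:** $Q$ has no columns.
>
> 1. Choose a random set $\Omega\subseteq[m]$ of size $d$ and observe those rows.
> 2. For each column $x$ of $\mathbf M$ in turn:
>    - **If** $\|x_\Omega-\mathcal P_{Q_\Omega}x_\Omega\|>0$: observe all of $x$, set $\widehat x=x$, append $x$ to $Q$ and orthogonalize.
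>    - **Otherwise:** set $\widehat x=QQ_\Omega^+x_\Omega$.
>
> **Output:** the matrix with columns $\widehat x$.

**Theorem 1.** *For every choice of $\Omega$, **ERCS** outputs $\mathbf M$, and the number of entries it observes is exactly*

$$
mr+(n-r)\big(\overline\psi(\mathbb U)+1\big).
$$

*Proof.* When the algorithm reaches a column $x$, put

$$
e=x-QQ_\Omega^+x_\Omega .
$$

This is a combination of columns of $\mathbf M$, so $e\in\mathbb U$. Its restriction $e_\Omega=x_\Omega-\mathcal P_{Q_\Omega}x_\Omega$ is the vector being tested.

- If $e_\Omega=0$, then $e$ has more than $\overline\psi(\mathbb U)$ zeros, so $e=0$. Hence $x=\widehat x\in\operatorname{span}Q$.
- If $e_\Omega\ne0$, then $x_\Omega\notin\operatorname{span}Q_\Omega$, so $x\notin\operatorname{span}Q$. The algorithm observes $x$ in full, and $\operatorname{span}Q$ gains one dimension.

Either way, $x$ is recovered and ends up in $\operatorname{span}Q$. So this span grows from $\{0\}$ to $\mathbb U$, and the second case occurs exactly $r$ times. Those $r$ columns take $m$ observations each, and the other $n-r$ take $d$ each. ∎

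**Corollary 2.** *For any $d$ with $\overline\psi(\mathbb U)<d\le m$, any $d$ rows and any order of the columns, **ERCS** recovers $\mathbf M$ from $mr+(n-r)d$ entries. The columns it appends form a basis of $\mathbb U$.*

*Proof.* The argument above used only $|\Omega|>\overline\psi(\mathbb U)$. ∎

This completes the proof of the main theorem. The rest of the paper concerns costs, and from now on $d=\overline\psi(\mathbb U)+1$.

**Optimality of ERCS:** A two-stage method in the sense of [7] observes a set $R'$ of full rows, and then a set $C'$ of full columns spanning $\mathbb U$. Call such a pair $(R',C')$ a *plan* if $|R'|\ge d$. As in [7], optimality is measured against the cheapest plan.

In [6, 7], the requirement $|R'|\ge d$ is justified by an example. The next proposition justifies it for every $\mathbf M$, for methods that, like **ERCS**, are given $d$ but not $r$. The proof borrows the Gilbert–Varshamov device from coding theory of enlarging a linear code one vector at a time.

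**Proposition 3.** *Suppose a deterministic two-stage method recovers every $m\times n$ matrix whose column space has sparsity number $d-1$. Then the entries it observes in $\mathbf M$ are those of a plan.*

*Proof.* Observing everything is the plan $([m],[n])$. So suppose, for a contradiction, that $|R'|<d$ and some column $j$ lies outside $C'$.

Call a subspace of $\mathbb R^m$ *good* if each of its nonzero vectors has fewer than $d$ zeros. Let $W$ be good with $\dim W<d$. For each $S\subseteq[m]$ of size $d$, the set $\{y:y_S\in W_S\}$ is a proper subspace of $\mathbb R^m$. Choose $y$ outside these finitely many subspaces. Then $W+\mathbb Ry$ is larger than $W$. It is also good, because $(u+ay)_S=0$ with $u\in W$ forces $a=0$ and then $u=0$.

Starting from $\mathbb U$, we thus obtain a good $W\supseteq\mathbb U$ of dimension $d>|R'|$. Some nonzero $v\in W$ therefore vanishes on $R'$. Adding $v$ to column $j$ changes no observed entry. The new column space contains $\mathbb U$, since the columns in $C'$ are unchanged, and it lies in $W$. Its sparsity number is therefore still $d-1$. The method gives the same output on two different matrices that it must recover, a contradiction. ∎

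A plan has at least $d$ rows and $r$ columns, so it leaves at most $(m-d)(n-r)$ entries unobserved. **ERCS** leaves exactly that many, and is therefore optimal for unit costs. By Corollary 2, replacing $d$ by an estimate $\widehat d$ with $d\le\widehat d\le\min(Kd,m)$ multiplies the number of observations by at most $K$.

### 2.1 Costs That Depend Only on the Column

**Problem:** Each entry of column $j$ has a known price $\chi_j>0$. We want to recover $\mathbf M$ at the least total price.

**Solution:** Following [7], run **ERCS** with the columns in nondecreasing order of price.

*Correctness:* Corollary 2 allows any order.

*Optimality:* We use the classical greedy argument of Rado, Gale and Edmonds [9, 10, 11], and include its proof.

**Lemma 4.** *Suppose **ERCS** scans the columns in nondecreasing order of weights $w_j\ge0$, and appends those indexed by $C$. Then $\sum_{j\in C}w_j\le\sum_{j\in C'}w_j$ for every set $C'$ of columns spanning $\mathbb U$.*

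*Proof.* After discarding columns, we may assume that $C'$ is a basis. List $C$ as $c_1,\dots,c_r$ and $C'$ as $c'_1,\dots,c'_r$, both in scanning order. By the proof of Theorem 1, the columns scanned before $c_k$ span a space of dimension $k-1$. They cannot include all of $c'_1,\dots,c'_k$, so $w_{c_k}\le w_{c'_k}$. Now sum over $k$. ∎

Dropping rows never raises the cost of a plan, so it suffices to compare with plans that have exactly $d$ rows. Such a plan costs

$$
d\sum_{j\in[n]}\chi_j+(m-d)\sum_{j\in C'}\chi_j .
$$

By Lemma 4, the algorithm's choice of columns minimizes this quantity.

### 2.2 Exact Recovery with Arbitrary Entry Costs

**Problem:** Entry $(i,j)$ has a known price $\chi_{ij}>0$. Write $\chi(E)$ for the total price of a set $E$ of positions. The cost of a plan is

$$
\sigma(R',C')=\chi\big((R'\times[n])\cup([m]\times C')\big),
$$

and $\sigma_{OPT}$ denotes its minimum over all plans.

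**Solution:** The algorithm of [7] is greedy in each stage.

> **ERHC:** Exact recovery with heterogeneous cost [7]
>
> **Input:** $d=\overline\psi(\mathbb U)+1$ and the prices $\chi_{ij}$.
>
> 1. Let $R$ consist of $d$ rows with the smallest total prices.
> 2. Give column $j$ the weight $w_j=\sum_{i\notin R}\chi_{ij}$.
> 3. Run **ERCS** with $\Omega=R$, scanning the columns in nondecreasing order of weight.
>
> **Output:** the matrix returned by **ERCS**.

Let $C$ index the appended columns. The algorithm pays $\sigma_G=\sigma(R,C)$.

**Correctness:** This is again a case of Corollary 2.

**Optimality:** As noted in [7], the greedy plan need not be the cheapest. A $3\times2$ example suffices. For $t>1$, take

$$
\mathbf M=\begin{bmatrix}1&1\\1&1\\1&1\end{bmatrix},
\qquad
\chi=\begin{bmatrix}1&t\\t+1&1\\1&t+2\end{bmatrix}.
$$

Here $r=d=1$. The rows cost $t+1$, $t+2$ and $t+3$, so $R=\{1\}$. The column weights are then $t+2$ and $t+3$, so $C=\{1\}$ and $\sigma_G=2t+3$. The plan $(\{2\},\{1\})$ costs only $t+4$.

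**2-Optimality:** For every matrix and all prices, $\sigma_G\le2\sigma_{OPT}$. As in [7], we bound the two stages separately. Let $(R',C')$ be a cheapest plan, and put $R^c=[m]\setminus R$. Then

$$
\begin{aligned}
\sigma_G&=\chi(R\times[n])+\chi(R^c\times C)\\
&\le\chi(R'\times[n])+\chi(R^c\times C')\\
&\le2\sigma_{OPT}.
\end{aligned}
$$

In the first inequality, the row term is bounded because $R$ consists of the $d$ cheapest rows and $|R'|\ge d$. The column term is bounded by Lemma 4. The second inequality holds because the plan $(R',C')$ observes all of $R'\times[n]$ and all of $R^c\times C'$.

**Tightness:** In the $3\times2$ example,

$$
\frac{\sigma_G}{\sigma_{OPT}}\ge\frac{2t+3}{t+4}\longrightarrow2
\qquad\text{as }t\to\infty .
$$

Hence no factor smaller than $2$ is valid for **ERHC**, even for matrices of rank one.
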